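\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Polynomial-Time Approximation Scheme for Maximum Capture Problems under Logit and Cross-Nested Logit Models on Minor-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a firm that opens a limited number of facilities in a competitive market so as to capture as much demand as possible. Under generalized extreme value choice models the captured demand is known to be submodular, and a greedy heuristic attains a fraction $1-1/e$ of the optimum. We raise this guarantee to $1-\eps$, for every fixed $\eps>0$ and in randomized polynomial time, when utilities decrease linearly with travel distance in the plane, in a planar network, or in any network that excludes a fixed minor. The result covers the multinomial logit model, and the nested and cross-nested logit models with a fixed number of nests and a common nest parameter. The number of facilities, the distance sensitivity, the attractiveness of the locations and the strength of the competitors are unrestricted. The proof combines a hierarchical low-rank approximation of the attraction matrix with a stochastic dynamic program.
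\end{abstract}

\section{Introduction}

A firm that enters a market must choose its locations knowing that customers will weigh them against those of the incumbents. When customers follow a random utility model, maximizing the expected demand attracted by the new facilities is called the \emph{maximum capture problem} (MCP). \citet{BH} showed that its objective is submodular under the multinomial logit (MNL) model. \citet{DTM} extended this to the whole generalized extreme value (GEV) family. By the theorem of \citet{NWF}, they obtained a $(1-1/e)$-approximation under a cardinality constraint.

This guarantee makes no use of the origin of the utilities. In location models they come from travel costs in the plane or on a road network, and one may hope that geometry helps. The obstacle is that a logit customer responds to every open facility. Many remote facilities can weigh as much as a nearby one, so interactions cannot be cut off at a fixed radius and may occur on many scales at once. Moreover, attraction is exponential in distance, so a small relative error in a distance can change a choice probability completely.

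\medskip\noindent\textbf{Our contributions:}
We give a randomized polynomial-time approximation scheme (PTAS) for the MCP on minor-free networks and in the plane (Theorem~\ref{th:main}). It applies to the MNL model and to cross-nested logit models with a fixed number of nests and a common nest parameter. To our knowledge, no polynomial-time ratio above $1-1/e$ was known for this class, even for the MNL model in the Euclidean plane. The class is narrower than that of \citet{DTM}. Some restriction on the network, and some restriction on the GEV model, are both unavoidable (Remark~\ref{rem:hard}).

The proof has two main parts. First, the attraction matrix is approximated on a tree of logarithmic depth with a constant number of rank-one terms per node (Theorem~\ref{th:hier}). Second, a dynamic program tracks these terms by randomized tallies, using a constant number of bits per level on average (Proposition~\ref{prop:dp}). Together these bounds give a polynomial number of states.

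\medskip\noindent\textbf{Literature review:}
Most work on the MCP concerns exact methods, such as the branch-and-cut algorithm of \citet{LM}. \citet{LF} write the problem under any random utility model as a maximum covering problem. \citet{Le} give exact methods for the cross-nested logit model and prove NP-hardness with one customer class and two nests. For planar distance-decay models, including market shares with exponential decay, \citet{HCD} give the greedy bound and its curvature refinement. \citet{BFF} find the optimal ratio for sums of a fixed concave function of coverage counts, without geometry.

The closest approximation scheme is that of \citet{CDRS}. They show that local search is a PTAS for hitting the most disks with a given number of points. This is the deterministic limit of the Euclidean MCP, in which remote facilities do not add up. \citet{BCM} exceed $1-1/e$ by a constant for wider families of geometric coverage problems.

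We use the packing theorem of \citet{Hau} and a separator theorem stated by \citet{Lee}, whose proof was repaired by \citet{DRSW}. Several other ideas are borrowed. Lemma~\ref{lem:vc} is a variant of the bound of \citet{CEV} for balls in minor-free graphs, proved with a subdivision device as in \citet{KL}. Our tree resembles the hierarchical matrices of \citet{Hac}, and its construction recalls the decomposition of \citet{FK}. Bounded VC dimension was used for coverage with small budgets by \citet{BKL}. We also use stable mixtures \citep{Tawn}, multiplicative weights \citep{AHK} and shifting \citep{Baker}.

\medskip\noindent\textbf{Paper outline:}
Section~\ref{sec:model} states the result and reduces the MCP to a normal form. Section~\ref{sec:structure} studies the attraction matrix, Section~\ref{sec:algo} presents the algorithm, and Section~\ref{sec:conc} lists what remains open.

\medskip\noindent\textbf{Notation:}
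We write $[m]=\{1,\dots,m\}$, $x(S)=\sum_{j\in S}x_j$ and $\phi(x)=1-e^{-x}$. For a nonnegative vector or matrix, $|X|$ is the sum of its entries. The operations $\sqrt X$, $X^+$, $X\wedge X'$ (minimum) and $X\vee X'$ (maximum) act entrywise. Running times count operations on real numbers, including elementary functions and uniform random draws.

\section{Choice Models and the Maximum Capture Problem on Networks}\label{sec:model}

This section defines the problem and puts it in a form suited to recursion.

\subsection{Cross-Nested Logit Models}

Let $I$ be a set of zones with demands $q_i>0$, and let $[m]$ be the set of candidate locations. Zones and locations sit at vertices of a given network with nonnegative edge lengths. One-way edges are allowed, and the distance $d(i,j)$ from zone $i$ to location $j$ is assumed finite. The deterministic utilities and the attractions are
\begin{equation}\label{eq:util}
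v_{ij}=v^{\rm z}_i+v^{\rm s}_j-\beta\,d(i,j),\qquad Y_{ij}=e^{v_{ij}},
\end{equation}
where $\beta\ge0$ and the reals $v^{\rm z}_i,v^{\rm s}_j$ are part of the input. As in \citet{DTM}, the total attraction of the competitors is normalized to one, so their strength in zone $i$ is absorbed into $v^{\rm z}_i$. For a set $S\subseteq[m]$ of open facilities, the generating function of zone $i$ is
\begin{equation}\label{eq:cnl}
G^i(S)=\sum_{l\in[L]}\Big(\sum_{j\in S}\alpha_{jl}Y_{ij}^{\mu}\Big)^{1/\mu}.
\end{equation}
Here $\mu\ge1$, and the allocations $\alpha_{jl}\ge0$ are arbitrary and need not respect geography. The nested logit model puts each location in one nest, and the MNL model has $L=\mu=1$.

\subsection{The Problem and the Main Result}

Given an integer $1\le C<m$, the MCP is
\[
\OPT=\max_{|S|\le C}f(S),\qquad f(S)=\sum_{i\in I}q_i\frac{G^i(S)}{1+G^i(S)}.
\]

\begin{theorem}[Approximation scheme]\label{th:main}
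Fix $h\ge3$, $L$, $\mu$ and $\eps>0$. For the MCP under \eqref{eq:util}--\eqref{eq:cnl} on networks whose underlying graph has no $K_h$ minor, there is a randomized polynomial-time algorithm that returns a set $S$ with $|S|\le C$ and, with probability at least $1/2$, $f(S)\ge(1-\eps)\OPT$.
\end{theorem}

The theorem includes the plane under any norm. Indeed, draw all segments between zones and locations and put a vertex at every crossing. The result is a planar network of polynomial size with the same distances $d(i,j)$.

\begin{remark}\label{rem:hard}
Two standard reductions show that the guarantee cannot hold in the generality of \citet{DTM}. Take a maximum coverage instance, for which any constant ratio above $1-1/e$ is NP-hard \citep{Feige}.

(i) Use its incidence graph as the network, with unit lengths and with long edges joining its components. Let $q_i=1$ and $v_{ij}=\beta(2-d(i,j))$. Under the MNL model, $f(S)$ is within $m|I|e^{-\beta}$ of the number of covered elements.

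(ii) Alternatively, use one zone, equal attractions $Y$, and one nest per element, containing the sets that cover it. Then $G(S)/Y$ is within a factor $m^{1/\mu}$ of the number of covered elements, and $f(S)/G(S)\to1$ as $Y\to0$.

So $1-1/e$ is optimal for the MNL model on general networks, and also on a one-vertex network if $L$ and $\mu$ are part of the input. Applying (i) to planar vertex cover shows that the problem in Theorem~\ref{th:main} is NP-hard for $h\ge5$.
\end{remark}

\subsection{A Normal Form}

We use the network only through the following property.

\begin{definition}
A positive matrix $w$ on $I\times J$ is \emph{routed} if each pair $(i,j)$ comes with a nonempty connected vertex set $P_{ij}$ in a $K_h$-minor-free graph such that, writing $(i,j)\sim(i',j')$ when $P_{ij}\cap P_{i'j'}\ne\emptyset$,
\begin{itemize}
\item[(R1)] $(i,j)\sim(i',j')$ whenever $i=i'$ or $j=j'$;
\item[(R2)] $(i,j)\sim(i',j')$ implies $w_{ij}w_{i'j'}\le w_{ij'}w_{i'j}$.
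\end{itemize}
\end{definition}

The matrix $(Y_{ij}^\mu)$ is routed by shortest paths. If two of them meet, exchanging their tails gives $d(i,j')+d(i',j)\le d(i,j)+d(i',j')$. The property survives positive scaling of rows and columns, duplication of rows, and passage to submatrices.

Fix an integer $A\ge1$. A \emph{normal instance} of size $n=|I|+|J|$ consists of a routed matrix $w$, row weights $q_i>0$, column types $\tau(j)\in[A]$, multipliers $\xi_{i\tau}\in[0,A]$, prices $p_j\in\mathbb R$ and a budget $k$. With $\bar w=w\wedge1$, we require
\begin{equation}\label{eq:col}
\sum_{i}q_i\bar w_{ij}\le1\qquad(j\in J).
\end{equation}
Put $z_{ij}=\xi_{i\tau(j)}\bar w_{ij}$ and $z_i(S)=\sum_{j\in S}z_{ij}$. The objective is
\[
F(S)=\sum_{i\in I}q_i\,\phi(z_i(S))+p(S),\qquad |S|\le k .
\]
We may assume $k\le|J|$. A feasible set has \emph{error} $\eps$ if its value is within $\eps k$ of the maximum. To \emph{solve with error} $\eps$ is to find such a set with probability at least $1/2$. Since $F$ can be evaluated, repetition makes the failure probability exponentially small. We therefore assume that polynomially many calls to a solver all succeed.

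\begin{proposition}[Normal form]\label{prop:normal}
Theorem~\ref{th:main} holds if, for all fixed $h,A,\eps$, normal instances can be solved with error $\eps$ in polynomial time.
\end{proposition}

\begin{proof}
Let $\eps<1/3$. If $C<1/\eps$ we enumerate. Otherwise we make four changes. Each alters the value of every feasible set by at most an absolute constant times $\eps\,\OPT$.

\emph{Allocations.} Delete locations with $\alpha_j=0$, and rescale the columns of $Y$ so that $\sum_l\alpha_{jl}=1$. Take $\eta\le(\eps/L)^\mu$ with $1/\eta$ an integer, and round every $\alpha_{jl}$ up to a positive multiple of $\eta$. Since $x^{1/\mu}$ is subadditive, $G^i(S)$ grows by at most $L(\eta\sum_{j\in S}Y_{ij}^\mu)^{1/\mu}\le\eps G^i(S)$. There are now at most $\eta^{-L}$ distinct vectors $\alpha_j\in[\eta,1]^L$. They will be the types.

\emph{Small shares.} If $G^i([m])<\eps$, multiply row $i$ of $Y$ by $\eps/G^i([m])$ and divide $q_i$ by the same number. The term of zone $i$ changes by a factor of at most $1+\eps$. Afterwards $\OPT\ge f([m])/m\ge\eps q(I)/(2m)$.

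\emph{Mixture.} Let $E$ be standard exponential, and let $T_1,\dots,T_L$ be positive stable with $\mathbb Ee^{-xT_l}=e^{-x^{1/\mu}}$, all independent. They can be sampled by the formula of \citet{Kanter}, and $T_l=1$ if $\mu=1$. Put $\zeta_l=E^\mu T_l$. Conditioning on $E$ gives
\[
\mathbb E\,\phi\Big(\sum_{j\in S}\langle\zeta,\alpha_j\rangle Y_{ij}^\mu\Big)=1-\mathbb Ee^{-EG^i(S)}=\frac{G^i(S)}{1+G^i(S)} .
\]
Replace the expectation by an average over $O(m^3/\eps^4)$ draws of $\zeta$. By Hoeffding's inequality and a union bound, with probability $9/10$ all $2^m$ values change by at most $\eps\,\OPT$. The rows are now the pairs $(i,\zeta)$, and they share the weight $q_i$ equally.

\emph{Truncation.} In row $(i,\zeta)$, write $\langle\zeta,\alpha_j\rangle Y_{ij}^\mu$ as the entry $w=\eta|\zeta|Y_{ij}^\mu/\ln(1/\eps)$ times a multiplier. The multiplier depends only on the row and the type, and lies between $\ln(1/\eps)>1$ and $\ln(1/\eps)/\eta$. Replacing $w$ by $\bar w$ changes only values of $\phi$ that remain at least $1-\eps$.

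The resulting objective $F_0(S)=\sum_iq_i\phi(z_i(S))$ is monotone and submodular. Let $\OPT_0$ be its optimum. To obtain \eqref{eq:col}, open $\lceil\eps C\rceil\le2\eps C$ locations $S_0$ greedily. Every remaining marginal gain is then at most $\OPT_0/(\eps C)$. Moreover,
\begin{equation}\label{eq:shift}
\phi(x+x')=\phi(x)+e^{-x}\phi(x').
\end{equation}
So the residual problem has the same form, with weights $q'_i=q_ie^{-z_i(S_0)}$ and budget $k=C-|S_0|$. As $\phi(z_{ij})\ge\bar w_{ij}/2$, we have $\max_{j\notin S_0}\sum_iq_i'\bar w_{ij}\le2\OPT_0/(\eps C)$. Dividing $q'$ by this maximum gives a normal instance with $p=0$ and constant $A$. Solving it with error $\eps^2$ loses at most $2\eps\OPT_0$. Finally, by submodularity some $k$ elements of an optimal set have value at least $(k/C)\OPT_0\ge(1-2\eps)\OPT_0$. Rescaling $\eps$ completes the proof.
\end{proof}

\section{Structure of the Attraction Matrix}\label{sec:structure}

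We derive two consequences of (R1) and (R2), and then use them to approximate $z$ on a tree.

\subsection{Packing and Separation}

\begin{fact}[\citealp{Hau}]\label{fact:pack}
In a probability space, a family of sets of VC dimension at most $d$ whose pairwise symmetric differences have measure above $\eta\in(0,1]$ has at most $e(d+1)(2e/\eta)^d$ members.
\end{fact}

\begin{fact}[\citealp{Lee,DRSW}]\label{fact:sep}
Let $\Gamma$ be the intersection graph of a given family of connected vertex sets in a $K_h$-minor-free graph. If $\Gamma$ has $N\ge2$ vertices and $N'$ edges, one can find in polynomial time $O_h(\sqrt{N'})$ vertices whose removal leaves components with at most $2N/3$ vertices.
\end{fact}

\begin{lemma}[VC dimension]\label{lem:vc}
If $w$ is routed, the sets $\{(i,s)\in I\times(0,\infty):w_{ij}>st\}$, for $j\in J$ and $t>0$, have VC dimension less than $h^2$.
\end{lemma}

\begin{proof}
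Suppose that $h^2$ points $(i_a,s_a)$ are shattered. For each pair $\{a,b\}$ choose $(j_{ab},t_{ab})$ whose set contains exactly these two points, and put $Q_{ab}=P_{i_aj_{ab}}\cup P_{i_bj_{ab}}$. By (R1), $Q_{ab}$ is connected and meets $Q_{ac}$. If $\{a,b\}$ and $\{c,d\}$ are disjoint, so are $Q_{ab}$ and $Q_{cd}$. Otherwise, say, $(i_a,j_{ab})\sim(i_c,j_{cd})$, and (R2) gives the contradiction
\[
s_at_{ab}\,s_ct_{cd}<w_{i_aj_{ab}}w_{i_cj_{cd}}\le w_{i_aj_{cd}}w_{i_cj_{ab}}\le s_at_{cd}\,s_ct_{ab}.
\]
Identify the points with the $h^2$ vertices of $K_h$ with every edge subdivided twice. For each of the $h$ original vertices, take the union of the sets $Q$ of its incident edges. These unions are connected and disjoint. The sets $Q$ of the middle edges are disjoint from one another, and each meets exactly the two unions at its ends. This yields a $K_h$ minor.
\end{proof}

For a nonnegative matrix $R$ indexed like $w$, let
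\[
\chi(R)=\Big(\sum_{e\sim e'}R_eR_{e'}\Big)^{1/2},
\]
where the sum runs over ordered pairs of entries, including $e=e'$. For a set $Z$ of entries, $R_Z$ agrees with $R$ on $Z$ and vanishes elsewhere. The \emph{blocks} of a matrix are the components, with at least one edge, of the bipartite graph of its positive entries.

\begin{lemma}[Cuts]\label{lem:cut}
There is $\kappa=\kappa(h)\ge1$ with the following property. Given $R$, row weights $\nu\ge0$ and an integer $t\ge1$, one can find in polynomial time a set $Z$ with $|R_Z|\le\kappa t\chi(R)$ such that the rows of each block of $R-R_Z$ have weight at most $\nu(I)/t$.
\end{lemma}

\begin{proof}
Let $R$ have $N\ge1$ positive entries, and put $\zeta=\chi(R)/N^2$. Take $n_e=\lceil R_e/\zeta\rceil\le N^2$ copies of each $P_e$, and let $\Gamma$ be their intersection graph. Call $\sum_x(1+\deg x)$ the volume of a graph. Since $R_e\le\chi(R)$, the volume $\sigma$ of $\Gamma$ satisfies
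\[
\zeta^2\sigma=\zeta^2\sum_{e\sim e'}n_en_{e'}\le\chi(R)^2+N^2\big(2\zeta\chi(R)+\zeta^2\big)\le4\chi(R)^2 .
\]
Attach $\deg x$ pendant vertices to each vertex $x$. This can be realized by adding leaves to the host graph, which stays $K_h$-minor-free. Apply Fact~\ref{fact:sep}, and replace any pendant vertex in the separator by its neighbor. We obtain $O(\sqrt\sigma)$ vertices of $\Gamma$ whose removal leaves components of volume at most $2\sigma/3$. Recursion, down to single vertices, gives a tree of separators. Each root path holds $O(\sqrt\sigma)$ vertices, and adjacent vertices lie on a common root path.

By (R1), the copies of the entries of row $i$ form a clique. Put weight $\nu_i$ on the deepest node that contains one of them. Working upwards, mark at most $t$ nodes so that each component of the unmarked part of the tree weighs at most $\nu(I)/t$. Delete the vertices in the marked nodes and in their ancestors, and let $Z$ consist of the entries that lose all their copies. Then $|R_Z|=O(t\zeta\sqrt\sigma)=O(t\chi(R))$. By (R1), the surviving copies of a block lie in one remaining subtree. That subtree has no marked node and carries the weights of all rows of the block.
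\end{proof}

We will control $\chi$ through singular values. For $X\ge0$, let $\lambda(X)$ be the largest singular value of $\sqrt X$. Let $\Psi(X)=\|\sqrt X\|_4^2$, where $\|N\|_4^4=\operatorname{tr}(NN^{\mathsf T})^2$ defines the Schatten $4$-norm. Both $\lambda$ and $\Psi$ are nondecreasing in the entries. The squared singular values of $\sqrt X$ sum to $|X|$, and $\sqrt{X+X'}\le\sqrt X+\sqrt{X'}$. Hence
\begin{equation}\label{eq:psi}
\lambda(X)^2\le\Psi(X)\le\lambda(X)\sqrt{|X|}\le|X|,\qquad \Psi(X+X')\le2\Psi(X)+2\Psi(X').
\end{equation}
Let $\nu^X$ be the diagonal of $(\sqrt X\sqrt X^{\mathsf T})^2$. It sums to $\Psi(X)^2$. If $0\le X'\le X$ and $X'$ is supported on the rows $I'$, then $\Psi(X')^2\le\nu^X(I')$.

\subsection{Hierarchical Approximation}

Consider a normal instance of size $n$, and let $D=\lceil\log_2n\rceil+2$.

\begin{definition}
A \emph{$K$-hierarchy} is a rooted tree with at most $D$ nodes on each root path, together with the following data.
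\begin{itemize}
\item Each node $u$ has rows $I_u$ and columns $J_u$. The root has $I$ and $J$, and a leaf has at most one column.
\item Each inner node has a set $I_u^*\subseteq I_u$ of \emph{discarded} rows with $q(I_u^*)\le KD^2$. Its children partition $I_u\setminus I_u^*$ and $J_u$ into possibly empty parts.
\item Each node $u$ has at most $K$ \emph{counters}. A counter $c$ consists of nonnegative vectors $(a_{ic})$ and $(\theta_{jc})$, supported on $I_u$ and $J_u$, with $\sum_iq_ia_{ic}=1$. Every column satisfies $\sum_c\theta_{jc}\le2A$.
\end{itemize}
Row $i$ is \emph{separated} from column $j$ if some node contains $i$ but not $j$. We put
\[
\tilde z_{ij}=\sum_ca_{ic}\theta_{jc},\qquad \err_j=\sum_{i\text{ separated from }j}q_i\,|z_{ij}-\tilde z_{ij}| .
\]
\end{definition}

\begin{theorem}[Hierarchical approximation]\label{th:hier}
For fixed $h,A,\eps$ there is a constant $K$ and a polynomial-time algorithm that outputs a list of $K$-hierarchies such that every $O\subseteq J$ satisfies $\err(O)\le\eps|O|$ in at least one of them.
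\end{theorem}

\begin{proof}
Let $\eps_0=\eps/(3A)$. We first fix column weights $\pi_j>0$ and approximate the matrix $M_{ij}=q_i\pi_j\bar w_{ij}$. Along each root path we raise a rank-one threshold $B$. The part of $M$ below $B$ will be represented by counters, and the part above it will guide the cuts. For a small constant $\delta\in(0,1)$, set
\[
\ell=\lceil\delta^{-1/8}\rceil,\quad s=96^2,\quad t=(\ell+2)s,\quad \rho=\frac{\delta}{64\kappa t},\quad t'=\Big\lceil\frac{256}{\rho^2}\Big\rceil .
\]

\smallskip\noindent\textbf{Construction.}
An inner node $u$ receives a nonnegative matrix $B_u^-$ of rank at most one on $I_u\times J_u$, which is zero at the root. On this rectangle let $R_u^-=(M-B_u^-)^+$ and $\gamma_u=\delta|R_u^-|/D$. We perform three steps.

\begin{enumerate}
\item \emph{Discard.} While there is a column $j\in J_u$ such that the remaining rows with $w_{ij}>1$ carry more than $(\delta/D)^2|R_u^-|$ of the mass of $R_u^-$, move these rows to $I_u^*$. From now on, restrict all matrices to $(I_u\setminus I_u^*)\times J_u$.

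\item \emph{Raise.} Start from $B=B_u^-$, written as $B_{ij}=b_ib'_j$ with $b,b'\ge0$ and $|b|=|b'|$. Repeat the following, with $R=(M-B)^+$, $g=|M\wedge B|$ and $\Psi=\Psi(R)$.
\begin{enumerate}
\item Stop if $\Psi\le\delta(g+\gamma_u)$.
\item Find nonnegative Euclidean unit vectors $x,y$ with $x^{\mathsf T}\sqrt R\,y\ge\lambda(R)/2$, by $O(\log n)$ power iterations from the all-ones vector. Stop if $x^{\mathsf T}\sqrt R\,y\le\sqrt{\rho\Psi}/2$.
\item Put $\omega=4\kappa t'\Psi/\delta$. Add $\sqrt\omega\,x_i^2$ to each $b_i$ and $\sqrt\omega\,y_j^2$ to each $b'_j$.
\end{enumerate}
Denote the final values by $B_u,R_u,g_u,\Psi_u$. The \emph{layer} of $u$ is $\Delta_u=M\wedge B_u-M\wedge B_u^-$, extended by zero.

\item \emph{Cut.} Consider the following row weightings: the uniform one, $\nu^{R_u}$, and the row sums of $B_{u'}$ on the current rectangle, for $u'=u$ and its $\ell-1$ nearest ancestors. Normalize the nonzero ones to total one and let $\nu$ be their sum. Lemma~\ref{lem:cut}, applied to $R_u,\nu,t$, gives a set $Z_u$ and blocks of weight at most $1/s$. Merge blocks while this bound is preserved, which leaves at most $3t$ groups. Each group becomes an inner child $v$, and $B_v^-$ is the restriction of $B_u$. The other undiscarded rows form one leaf, and each other column forms its own leaf.
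\end{enumerate}

The number of rows at least halves from an inner node to an inner child, so the depth bound holds. Step~1 has at most $(D/\delta)^2$ rounds, and by \eqref{eq:col} each discards weight at most one. The layers telescope along root paths, so $\sum_u\Delta_u\le M$. Nodes of equal depth have disjoint rectangles, so $\sum_u\gamma_u\le\delta|M|$.

\smallskip\noindent\textbf{Crossings.}
Throughout Step~2,
\begin{equation}\label{eq:chi}
\chi(R)^2\le2\Psi(\Psi+g)+2\gamma_u^2 .
\end{equation}
To see this, consider the terms $R_{ij}R_{i'j'}$ of $\chi(R)^2$. By Step~1, those with $w_{ij'}>1$ sum to at most $|R|(\delta/D)^2|R_u^-|\le\gamma_u^2$. The same holds for those with $w_{i'j}>1$. Every other term is at most $M_{ij'}M_{i'j}$ by (R2), and hence at most $(R_{ij}M_{i'j}R_{i'j'}M_{ij'})^{1/2}$. By H\"older's inequality for Schatten norms, these terms sum to at most
\[
\operatorname{tr}\big(\sqrt R\sqrt M^{\mathsf T}\sqrt R\sqrt M^{\mathsf T}\big)\le\Psi(R)\Psi(M).
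\]
Since $M=R+M\wedge B$, \eqref{eq:psi} gives $\Psi(M)\le2(\Psi+g)$, and \eqref{eq:chi} follows. In particular,
\begin{equation}\label{eq:chi2}
\chi(R)\le4\Psi/\delta\qquad\text{whenever test (a) does not stop the loop.}
\end{equation}

\smallskip\noindent\textbf{Progress of a raise.}
Suppose that (c) is executed. Apply Lemma~\ref{lem:cut} to $R,\nu^R,t'$. By \eqref{eq:chi2} we get $Z$ with $|R_Z|\le\omega$. Each block of $R-R_Z$ has $\lambda^4\le\Psi^2/t'$, so $\lambda(R-R_Z)\le\sqrt{\rho\Psi}/4$. Since (b) did not stop the loop, $x^{\mathsf T}\sqrt{R_Z}\,y\ge\sqrt{\rho\Psi}/4$. Put $H_{ij}=\omega x_i^2y_j^2$, so that $|H|=\omega$. By Cauchy--Schwarz,
\[
\frac{\omega\rho\Psi}{16}\le\Big(\sum_e\sqrt{(R_Z)_eH_e}\Big)^2\le|R_Z\wedge H|\,|R_Z\vee H|\le2\omega\,|R\wedge H| .
\]
The threshold grows by at least $H$, so $g$ grows by at least $\rho\Psi/32$. This gain is at least $c_0\max\{\omega,\,g+\gamma_u\}$, where $c_0\le1$ and $1/c_0$ is bounded by a polynomial in $1/\delta$. The total gain is at most $|R_u^-|$, so there are at most $D/(c_0\delta)$ raises at a node.

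Let $\Sigma_r$ be the total gain of the first $r$ raises at $u$. Then $\Sigma_r-\Sigma_{r-1}\ge c_0\Sigma_{r-1}$, and so $\Sigma_r-\Sigma_{r-1}\ge c_0\Sigma_r/2$. The $r$th raise increases $\sqrt{|B|}$ by
\[
\sqrt\omega\le\sqrt{\frac{\Sigma_r-\Sigma_{r-1}}{c_0}}\le\frac{\sqrt2\,(\Sigma_r-\Sigma_{r-1})}{c_0\sqrt{\Sigma_r}}\le\frac3{c_0}\big(\sqrt{\Sigma_r}-\sqrt{\Sigma_{r-1}}\big).
\]
Therefore $|B_u|\le2|B_u^-|+18|\Delta_u|/c_0^2$.

If the row sums of a rank-one matrix are among the weightings of Step~3, the rectangles of the children together keep at most a fraction $1/s$ of its mass. Applying this to $B_u$ and summing over the tree gives, for small $\delta$,
\begin{equation}\label{eq:B}
\sum_u|B_u|\le36|M|/c_0^2\le2^\ell|M| .
\end{equation}
Next, $M\wedge B_v$ is the sum of the last $\ell$ layers on the path to $v$ and of a remainder. The remainder is at most $B_u$, where $u$ is the $\ell$th ancestor of $v$, and is zero if there is no such ancestor. The nodes $\ell$ levels below $u$ together keep at most $s^{-\ell}|B_u|$ of the mass of $B_u$. Thus
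\begin{equation}\label{eq:g}
\sum_vg_v\le\ell|M|+s^{-\ell}\sum_u|B_u|\le(\ell+1)|M| .
\end{equation}

\smallskip\noindent\textbf{Cost of the cuts.}
Suppose that the loop at $u$ stops at (b), and write $R=R_u$ and $Z=Z_u$. Then $\lambda(R)^2\le\rho\Psi_u$, and $|R_Z|\le4\kappa t\Psi_u/\delta$ by \eqref{eq:chi2}. By \eqref{eq:psi}, $\Psi(R_Z)\le\Psi_u/4$, and hence $\Psi(R-R_Z)\ge\Psi_u/4$. The matrix $R-R_Z$ is supported on the rectangles of the inner children $v$. For each of them $R_v^-$ is the restriction of $R$, and $\Psi(R_v^-)^2\le\nu^R(I_v)\le\Psi_u^2/s$. Consequently
\[
\frac{\Psi_u^2}{16}\le\sum_v\Psi(R_v^-)^2\le\frac{\Psi_u}{96}\sum_v\Psi(R_v^-),\qquad\text{so}\qquad\sum_v\Psi(R_v^-)\ge6\Psi_u .
\]
Let $\sigma_v=|R_v^-|-|R_v|$. Applying \eqref{eq:psi} to $R_v^-=R_v+(R_v^--R_v)$ gives
\[
\Psi(R_v^-)\le2\Psi_v+2\lambda(R)\sqrt{\sigma_v}\le2\Psi_v+2\delta\sigma_v+\frac{\rho\Psi_u}{2\delta}.
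\]
There are at most $3t$ inner children, so the last terms sum to at most $\Psi_u$. It follows that $2\Psi_u\le\sum_v(\Psi_v+\delta\sigma_v)$.

Sum this inequality over the nodes that stop at (b). The residual entries only decrease along root paths, so the $\sigma_v$ total at most $|M|$. With $\sum_{(a)}$ and $\sum_{(b)}$ denoting sums over the two kinds of nodes, we obtain $\sum_{(b)}\Psi_u\le\sum_{(a)}\Psi_u+\delta|M|$. By \eqref{eq:g}, $\sum_{(a)}\Psi_u\le\delta(\ell+2)|M|$. Hence $\sum_u\Psi_u=O(\delta\ell)|M|$. Now \eqref{eq:chi}, \eqref{eq:g} and Cauchy--Schwarz give
\[
\sum_u|(R_u)_{Z_u}|\le\kappa t\sum_u\chi(R_u)=O(\ell^2\sqrt\delta)\,|M|=O(\delta^{1/4})\,|M|,
\]
with constants that depend only on $h$. Fix $\delta$ so that \eqref{eq:B} holds and this sum is at most $\eps_0|M|/2$.

\smallskip\noindent\textbf{Approximating a layer.}
Write $(B_u)_{ij}=b_ib_j'$ and ignore its zero rows and columns, on which $\Delta_u$ vanishes. Entrywise,
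\[
\Delta_u/B_u=U\wedge U'-U\wedge U'\wedge U'',
\]
where
\[
U_{ij}=1\wedge\frac{q_i\pi_jw_{ij}}{b_ib_j'},\qquad U'_{ij}=1\wedge\frac{q_i\pi_j}{b_ib_j'},\qquad U''=B_u^-/B_u .
\]
The superlevel sets of the columns of $U$ have VC dimension below $h^2$ by Lemma~\ref{lem:vc}. Those of $U'$ form a chain, as do those of $U''$. A $[0,1]$-valued column is within $1/r$ of an average of $r$ indicators of its superlevel sets. By Fact~\ref{fact:pack}, the columns of each of the three matrices can therefore be covered by a constant number of balls of any fixed radius in $L_1(b/|b|)$. The same then holds for the columns of $\Delta_u/B_u$.

Choose a maximal set of these columns at mutual distance above $\eps_02^{-\ell-1}$. It has constant size. Replace each column by its nearest representative and multiply by $B_u$ again. This gives $\tilde\Delta_u\ge0$ at entrywise $\ell_1$ distance at most $\eps_02^{-\ell-1}|B_u|$ from $\Delta_u$. By \eqref{eq:B}, these distances total at most $\eps_0|M|/2$. Define
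\[
\tilde w_{ij}=\frac{1}{q_i\pi_j}\sum_u(\tilde\Delta_u)_{ij},\qquad
\err^0_j=\sum_iq_i(\tilde w_{ij}-\bar w_{ij})^++\sum_{i\text{ separated from }j}q_i(\bar w_{ij}-\tilde w_{ij})^+ .
\]
Let $i$ be separated from $j$, and let $u$ be the last node that contains both. Then $i\notin I_u^*$, and $M_{ij}$ is the sum of its layers and of $(R_u)_{ij}$. The latter is zero unless $(i,j)\in Z_u$. Since the layers never sum to more than $M$, we conclude from \eqref{eq:col} that
\begin{equation}\label{eq:avg}
\sum_j\pi_j\err_j^0\le\eps_0|M|\le\eps_0\sum_j\pi_j .
\end{equation}
If $\err_j^0>1$, set column $j$ of every $\tilde\Delta_u$ to zero. By \eqref{eq:col}, all $\err^0_j$ are then at most one, and \eqref{eq:avg} still holds.

Put $\tilde z_{ij}=\xi_{i\tau(j)}\tilde w_{ij}$. At each node, the columns with the same representative and the same type contribute a nonnegative matrix of rank at most one to $\tilde z$. The nonzero ones are the counters. We have $\sum_c\theta_{jc}=\sum_iq_i\tilde z_{ij}\le A(1+\err_j^0)\le2A$. So we have a $K$-hierarchy for a constant $K$, with $\err_j\le A\err_j^0$.

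\smallskip\noindent\textbf{Removing the weights.}
Start from $\pi=1$ and run the construction $T=\lceil\eps_0^{-1}\log_2n\rceil$ times, multiplying $\pi_j$ by $1+\err_j^0\ge2^{\err_j^0}$ after each run. By \eqref{eq:avg} the final total weight is at most $n(1+\eps_0)^T$. So for every $j$ the average of $\err_j^0$ over the runs is at most $3\eps_0$. The average of $\err(O)$ is thus at most $\eps|O|$.
\end{proof}

\section{The Approximation Scheme}\label{sec:algo}

We alternate two reductions. The first makes the budget polylogarithmic in the size of the instance, and the second makes the size polynomial in the budget.

\subsection{Stochastic Dynamic Program}

The \emph{load} of counter $c$ under a set $S$ is $y_c(S)=\sum_{j\in S}\theta_{jc}$. The dynamic program announces each load in advance and checks it afterwards. An accurate running sum would need too many states. Instead we keep a small random tally, updated only after each decision, so that the optimization cannot exploit the rounding.

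\begin{proposition}[Reducing the budget]\label{prop:dp}
For fixed $h,A$ and $\eps\in(0,1)$, a normal instance of size $n$ can be solved with error $22A\eps$ in polynomial time, given polynomially many calls that solve with error $\eps$ normal instances of size at most $n$ and budget $(\log n)^{O(1)}$.
\end{proposition}

\begin{proof}
Take $\eta$ with $1/\eta$ an integer and $\eta+\sqrt{2\eta}\le\eps$. Let $K'=\lceil8A^2K/\eps^2\rceil$ and $\Gamma=4AKD/(\eps\eta)$. We try every hierarchy from Theorem~\ref{th:hier} and every
\[
\Lambda\in\{\Gamma^aKD^3/\eps:\ a=0,1,\dots,\lceil2A/\eps\rceil\},
\]
and return the best set found. Note that $\Lambda=(\log n)^{O(1)}$.

\smallskip\noindent\textbf{The decision process.}
We traverse the tree depth first, with initial budget $k$. At each node reached we take one of two actions.

\emph{Expand} an inner node $u$. Choose an exponent $r_u\in\{0,\dots,D\}$, no larger than that of its parent, and an integer $t_c\ge0$ for each of its counters. This defines the \emph{promise} $\hat y_c=t_c\,\eps2^{r_u}/(KD)$. Each promise must be zero or at least $2A\Lambda/\eta$, and the $t_c$ on the root path must sum to at most $K'D$. Set the tallies $T_c$ of these counters to zero and visit the children. On leaving $u$, pay
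\[
(\hat y_c-\eta\hat y_cT_c)^++\eps\hat y_c
\]
for each of its counters.

\emph{Solve} a node $v$, without visiting its children. Call the counters of its proper ancestors \emph{open}, and put $\hat z_i=\sum_{c\text{ open}}a_{ic}\hat y_c$. Spend an integer $k'\le\Lambda$ of the remaining budget, choose $S_v\subseteq J_v$ with $|S_v|\le k'$, and collect the reward
\[
\sum_{i\in I_v}q_i\phi\big(\hat z_i+z_i(S_v)\big)+p(S_v)-\err(S_v).
\]
Then at most one tally is increased by one. An open counter $c$ with $\hat y_c>0$ is selected with probability $y_c(S_v)/(\eta\hat y_c)$. These probabilities sum to at most one, because $\sum_cy_c(S_v)\le2A\Lambda$ and every such counter has $\eta\hat y_c\ge2A\Lambda$.

The output is $S=\bigcup_vS_v$, which is feasible. The \emph{value} of a policy is its expected rewards minus its expected payments.

A state consists of the position in the traversal, the remaining budget, and the exponents, integers $t_c$ and tallies on the current path. Tallies can be capped at $1/\eta$ without changing the payments. For a given position and budget there are at most $4^D\,2^{(K+K')D}(1+1/\eta)^{KD}=n^{O(1)}$ states.

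\smallskip\noindent\textbf{Two estimates.}
Fix any policy, and condition on the history up to a promise $\hat y_c>0$. The difference between $\eta\hat y_cT_c$, with the tally uncapped, and the load of $c$ so far is a martingale. A step that adds load $x\le\eta\hat y_c$ has conditional variance at most $\eta\hat y_cx$. Stop when the load first reaches $\hat y_c$ or when the node is left. The load is then at most $2\hat y_c$, so the stopped martingale has second moment at most $2\eta\hat y_c^2$. Since load and tally never decrease, its absolute value bounds the difference between the two final shortfalls. Hence
\begin{equation}\label{eq:mart}
\mathbb E\,\big|(\hat y_c-\eta\hat y_cT_c)^+-(\hat y_c-y_c(S))^+\big|\le\sqrt{2\eta}\,\hat y_c .
\end{equation}

Next, let $v$ be a solved node and $i\in I_v$. Row $i$ is separated from every $j\notin J_v$, and only open counters contribute to $\tilde z_{ij}$ for such $j$. Therefore
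\begin{equation}\label{eq:out}
\sum_{v\text{ solved}}\ \sum_{i\in I_v}q_i\Big|z_i(S\setminus S_v)-\sum_{c\text{ open}}a_{ic}\,y_c(S\setminus S_v)\Big|\le\err(S).
\end{equation}

\smallskip\noindent\textbf{The output is at least as good as the value.}
For a counter that is open at $v$,
\[
y_c(S\setminus S_v)\ge\hat y_c-(\hat y_c-y_c(S))^+-\eta\hat y_c .
\]
The function $\phi$ is nonnegative, increasing and $1$-Lipschitz, and $\sum_iq_ia_{ic}=1$. So \eqref{eq:out} shows that $F(S)$ is at least the total reward minus $\sum_c[(\hat y_c-y_c(S))^++\eta\hat y_c]$, summed over the counters of expanded nodes. By \eqref{eq:mart}, the expectation of this sum is at most the expected payments. Thus $\mathbb EF(S)$ is at least the value of the policy.

\smallskip\noindent\textbf{A policy of high value.}
Let $O$ be optimal, take a hierarchy with $\err(O)\le\eps k$, and put $n_u=|O\cap J_u|$. The loads $y_c(O)$ total at most $2Ak$. So for some $\Lambda$ in our list, the counters at nodes with $\Lambda<n_u\le\Gamma\Lambda$ have total load at most $\eps k$.

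Expand the nodes with $n_u>\Lambda$, and solve every other node reached with $S_v=O\cap J_v$ and $k'=n_v$. At an expanded node take $r_u=\lfloor\log_2n_u\rfloor$, and let $t_c^0=\lfloor KD\,y_c(O)/(\eps2^{r_u})\rfloor$. Use $t_c=t_c^0$, except that $t_c=0$ in two cases: the promise would be below $2A\Lambda/\eta$, or the $t^0$ at $u$ and its ancestors sum to more than $K'D$. This policy is admissible, and $\hat y_c\le y_c(O)$. The sum of $y_c(O)-\hat y_c$ over expanded nodes has three parts.
\begin{itemize}
\item Rounding loses at most $\sum_u\eps n_u/D\le\eps k$.
\item A positive promise is at least $\eps n_u/(2KD)$. It can be too small only if $n_u\le\Gamma\Lambda$, so the first exception loses at most $\eps k$.
\item Add up, over $j\in O$, the $t_c^0$ on the path of $j$. The total is $\sum_u n_u\sum_{c\text{ at }u}t_c^0\le4AKDk/\eps$. So at most $\eps k/(2A)$ columns of $O$ have a path sum above $K'D$. Only these columns load the counters in the second exception, which therefore loses at most $\eps k$.
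\end{itemize}
At most $Dk/\Lambda$ nodes are expanded, and the rows they discard weigh at most $KD^3k/\Lambda\le\eps k$. With \eqref{eq:out}, the total reward is at least $F(O)-4\eps k-2\err(O)$. By \eqref{eq:mart}, the expected payments are at most $2\eps\sum_c\hat y_c\le4A\eps k$. The value is thus at least $F(O)-10A\eps k$.

\smallskip\noindent\textbf{Computing a policy.}
We use backward induction, and enumerate the expansions. For a solving action fix $k'$. Let $V_c$ be the value already computed for the next state when tally $c$ is increased, and $V_0$ the value when none is. The expected continuation value
\[
V_0+\sum_{j\in S_v}\ \sum_{c\text{ open},\,\hat y_c>0}\frac{\theta_{jc}\,(V_c-V_0)}{\eta\hat y_c}
\]
is additive in $S_v$. By \eqref{eq:shift}, choosing $S_v$ is therefore a normal instance on $I_v\times J_v$, with weights $q_ie^{-\hat z_i}$, modified prices and budget $k'$. One call solves it to within $\eps k'$. By induction, the computed policy loses at most $\eps$ times the remaining budget against the best policy, from every state.

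Running it gives $\mathbb EF(S)\ge F(O)-11A\eps k$. Since $F(S)\le F(O)$ always holds, Markov's inequality completes the proof.
\end{proof}

\subsection{Shrinking the Instance}

\begin{proposition}[Reducing the size]\label{prop:kernel}
Fix $h,A$ and $\eps\in(0,1)$. From a normal instance with budget $k\ge1$ one can compute in polynomial time a normal instance of size $(k+1)^{O(1)}$ on a subset of its columns. With probability $9/10$, every set with error $\eps$ for the new instance has error $7\eps$ for the original one.
\end{proposition}

\begin{proof}
Let $\|x\|=\sum_iq_i|x_i|$ and $\langle x,x'\rangle=\sum_iq_ix_ix_i'$. Let $\varphi_j=(\phi(z_{ij}))_{i\in I}$, so that $\|\varphi_j\|\le A$. Put $t=k+\lceil Ak/\eps\rceil$.

\smallskip\noindent\textbf{Selecting columns.}
A recursive call receives a vector $E\in[0,1]^I$ and a class of columns of one type whose vectors $\varphi_j\wedge E$ are pairwise within $\eps$. We start with one call per type and $E=0$. A call sets $E'=E$ and scans its class in decreasing order of $F(\{j\})$. If $\|\varphi_j\wedge E'-\varphi_j\wedge E\|\le\eps$, it \emph{keeps} $j$ and replaces $E'$ by $E'\vee\varphi_j$. Otherwise it \emph{postpones} $j$. Once $t$ columns have been kept, it \emph{drops} all unscanned columns. With the final $E'$, it then chooses a maximal set of postponed columns whose vectors $\varphi_j\wedge E'$ are more than $\eps/2$ apart. It groups the postponed columns by their nearest chosen one, and recurses on each group with $E'$.

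Each postponement increases $\|\varphi_j\wedge E\|$ by more than $\eps$. So the depth is at most $A/\eps+1$, and $\|E'\|=O(k)$ throughout. Give the region $\{(i,x):0<x<E_i'\}$ the product of $q$ and Lebesgue measure. Then $\|\varphi_j\wedge E'-\varphi_{j'}\wedge E'\|$ is the measure of the symmetric difference of the sets $\{x<\phi(z_{ij})\}$ and $\{x<\phi(z_{ij'})\}$. For a fixed type and a fixed point $(i,x)$, the condition $x<\phi(z_{ij})$ either fails for all $j$ or reads $w_{ij}>s$, with $s>0$ independent of $j$. Lemma~\ref{lem:vc} and Fact~\ref{fact:pack} thus bound the number of groups by $O(k^{h^2})$. In total, $(k+1)^{O(1)}$ columns are kept.

\smallskip\noindent\textbf{Exchanging dropped columns.}
Let $j$ be dropped, and let $S$ be a set of fewer than $k$ other columns. Put $x=(\phi(z_i(S)))_{i\in I}$, so that $x\in[0,1]^I$ and $\|x\|\le Ak$. By \eqref{eq:shift}, every $j'\notin S$ satisfies
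\[
F(S\cup\{j'\})-F(S)=F(\{j'\})-\langle\varphi_{j'},x\rangle .
\]
The call that dropped $j$ kept at least $Ak/\eps$ columns $j'\notin S$, all with $F(\{j'\})\ge F(\{j\})$. Let $r_{j'}$ be the increase of $E'$ when $j'$ was kept. Then $\varphi_{j'}-r_{j'}$ is within $\eps$ of $\varphi_{j'}\wedge E$, and hence within $2\eps$ of $\varphi_j\wedge E$. So
\[
\langle\varphi_{j'},x\rangle\le\langle\varphi_j,x\rangle+2\eps+\langle r_{j'},x\rangle .
\]
The $r_{j'}$ sum to at most one in each coordinate, so one of them has $\langle r_{j'},x\rangle\le\eps$. Replacing $j$ by that column loses at most $3\eps$. Repeating this on an optimal set shows that the restriction to kept columns loses at most $3\eps k$.

\smallskip\noindent\textbf{Sampling rows.}
Let $m'$ columns remain. Put $\omega_i=\sum_j\bar w_{ij}$, summed over these columns, and $\Omega=\sum_iq_i\omega_i\le m'$. Draw $N$ rows independently, taking row $i$ with probability $q_i\omega_i/\Omega$ and giving it weight $\Omega/(N\omega_i)$. This estimates every $F(S)-p(S)$, and every sum in \eqref{eq:col}, without bias. Each draw contributes between $0$ and $Am'/N$ to each estimate. By Hoeffding's inequality, for $N=O(m'^3)$ all $2^{m'}+m'$ estimates are within $\eps$ with probability $9/10$. Halving the weights and prices then restores \eqref{eq:col}. A set with error $\eps$ for the new instance loses at most $2\eps k+2\eps+3\eps k\le7\eps k$ in the original one.
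\end{proof}

\subsection{The Complete Algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Proposition~\ref{prop:normal}, it suffices to solve a normal instance of size $n$ with error $\eps$. Let $\eps_1=\eps/(22A)$ and $\eps_2=\eps_1/(154A)$. The algorithm has four levels.
\begin{enumerate}
\item Apply Proposition~\ref{prop:dp} with $\eps_1$. Its calls have budget $(\log n)^{O(1)}$.
\item In each call apply Proposition~\ref{prop:kernel} with $\eps_1/7$. The size becomes $(\log n)^{O(1)}$.
\item Solve the small instance with error $22A\eps_2=\eps_1/7$ by Proposition~\ref{prop:dp}. Its calls have size $(\log n)^{O(1)}$ and budget $(\log\log n)^{O(1)}$.
\item Answer each of these calls exactly, by enumerating $2^{(\log\log n)^{O(1)}}=O(n)$ sets.
\end{enumerate}
Each level takes polynomial time and makes polynomially many calls to the next, including the repetitions that reduce failure probabilities. The total running time is therefore polynomial.
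\end{proof}

\section{Conclusion}\label{sec:conc}

For distance-based utilities on minor-free networks, the $1-1/e$ guarantee for the maximum capture problem can be raised to $1-\eps$ in polynomial time. This holds for the MNL model and for cross-nested logit models with a fixed number of nests and a common nest parameter. The degree of the polynomial is very large, so the scheme settles a question of approximability and is not meant to compete with heuristics in practice.

Our proof needs a single matrix that satisfies (R2). It therefore does not cover nest-dependent parameters $\mu_l$, such as those in the experiments of \citet{DTM}, or distance sensitivities that vary across customers. Whether a PTAS exists in these cases, and whether the exponent of the running time can be made independent of $\eps$, are left open.

\end{document}
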